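\documentclass[aps,prl,twocolumn]{revtex4-2}
\usepackage{amsmath}
\begin{document}

\title{A Short Derivation of the Performance Factors of Cache
Strategies under Random Access}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of the formulas of Majumdar and Radhakrishnan for
the limiting expected fraction of an $N$-page cache that is filled by $N$
independent, uniformly random accesses, under the direct, hash-rehash,
two-way skewed-associative and two-way set-associative strategies. The
hardest case, hash-rehash, follows from Jensen's inequality applied to
two explicit fractions, and this determines the expected number of
occupied pages to within one. The skewed-associative case follows from
expanding a product. No diagonalization, differential equation or
concentration estimate is used.
\end{abstract}

\maketitle

A computer keeps copies of recently used {\em pages} of its main memory
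in a small, fast store, the {\em cache}. So that a page can be found
quickly, it is usually allowed only one or two positions in the cache,
which are read off from its address. The price is that pages may collide
while other positions stand empty. How much of the cache is wasted in
this way?

We work in the random access model of Majumdar and
Radhakrishnan~\cite{MR}. The cache is a set of $N$ bins, initially empty,
each with room for one ball; we take $N\ge4$ even. The accessed pages are
balls that arrive one at a time. Every random choice of a bin below is
uniform and independent of all other choices. A ball that finds no room
is discarded. (Evicting an older ball instead would leave the same bins
occupied.) In Strategy 1, {\em direct mapping}, a ball tries a single
random bin. The other three strategies give it a second chance.

\noindent{\bf Strategy A:} In the {\em hash-rehash}
strategy~\cite{Agarwal}, a ball tries a random bin and, if that is
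occupied, another random bin. Both are drawn from all $N$ bins.

\noindent{\bf Strategy B:} In the {\em two-way skewed-associative}
strategy~\cite{Seznec}, the bins form two banks of $N'=N/2$ bins each. A
ball tries a random bin of the first bank and, if that is occupied, a
random bin of the second.

\noindent{\bf Strategy C:} In the {\em two-way set-associative}
strategy~\cite{Agarwal}, the bins form $N'$ fixed pairs. A ball picks a
random pair and tries its two bins in turn.

The {\em performance factor} $\alpha$ of a strategy is the limit, as
$N\to\infty$, of the expected fraction of bins occupied after $N$ balls.
The main result of Ref.~\cite{MR}, which we prove below, is that these
limits exist and are
\begin{equation}
\begin{aligned}
\alpha_1&=1-e^{-1}, &
\alpha_A&=\frac{e^2-1}{e^2+1},\\
\alpha_C&=1-2e^{-2},\quad &
\alpha_B&=1-\frac{1+e^{1-e^{-2}}}{2e^2}.
\end{aligned}
\label{main}
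\end{equation}

The difficulty lies in Strategies A and B, for which Ref.~\cite{MR}
offers two methods. One finds the whole distribution of the occupancy by
diagonalizing its evolution matrix, with Jacobi polynomials in the case
of Strategy A. The other controls the fluctuations by bounded
differences~\cite{McDiarmid}, passes to a differential equation, and
integrates it. Such fluid limits have since become a standard tool for
the corresponding hashing schemes~\cite{KM,KHK}. There are more
elementary variants. One can bracket the mean of a continuous-time chain
between solutions of differential equations~\cite{AB,ABS}. Or, as in the
coupon collector's problem, one can apply Chebyshev's inequality to a sum
of waiting times, approximate its mean by an integral, and invert. These
routes still need both a treatment of the fluctuations and a continuum
calculation. For Strategy A we replace the two steps by one algebraic
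identity and convexity. For Strategy B we keep the conditioning on the
first bank used in Ref.~\cite{MR}, but never compute a distribution.

We begin with Strategies 1 and C, where the usual occupancy argument,
given also in Ref.~\cite{MR}, suffices. Under Strategy 1 a given bin is
missed by all $N$ balls with probability $(1-1/N)^N\to e^{-1}$, which
gives $\alpha_1$. Under Strategy C a pair has two empty bins if no ball
picks it, one if exactly one ball does, and none otherwise. The expected
fraction of empty bins is therefore
\[
\Big(1-\frac2N\Big)^{N}+\frac12\cdot N\cdot\frac2N
\Big(1-\frac2N\Big)^{N-1}\longrightarrow 2e^{-2},
\]
which gives $\alpha_C$.

We turn to Strategy A. Let $r_k$ be the number of occupied bins after $k$
balls, and let $\langle\cdot\rangle$ denote expectation. A ball that
finds $r$ bins occupied is discarded with probability $r^2/N^2$, and
otherwise raises $r$ by one. Consider the two fractions
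\[
f_+(r)=\frac{N+r}{N+1-r},\qquad f_-(r)=\frac{N-r}{N-1+r}.
\]
Both are convex on $[0,N]$, since
$1+f_\pm(r)=(2N\pm1)/(N\pm1\mp r)$. For $0\le r\le N-1$,
\[
\frac{f_\pm(r+1)}{f_\pm(r)}
=\frac{N\pm1\pm r}{N\mp r}\cdot\frac{N\pm1\mp r}{N\pm r}
=\frac{(N\pm1)^2-r^2}{N^2-r^2}.
\]
So a ball that finds $r\le N-1$ bins occupied multiplies $f_\pm$, on
average, by
\begin{equation}
\frac{r^2}{N^2}+\frac{(N\pm1)^2-r^2}{N^2}=\Big(1\pm\frac1N\Big)^2,
\label{key}
\end{equation}
whatever the value of $r$. Each of the first $N$ balls does find
$r\le N-1$, and $f_\pm(0)=(1\pm1/N)^{-1}$. Hence, for $1\le k\le N$,
\begin{equation}
\langle f_\pm(r_k)\rangle=\Big(1\pm\frac1N\Big)^{2k-1}.
\label{moment}
\end{equation}
Put $\mu=\langle r_k\rangle$ and $c=e^{(2k-1)/N}$. By Jensen's inequality
and $1+y\le e^y$, Eq.~(\ref{moment}) gives $f_+(\mu)\le c$ and
$f_-(\mu)\le1/c$. Clearing denominators, we get an upper bound on $\mu$
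from the first and a lower bound from the second:
\begin{equation}
\frac{1}{c+1}\;\le\;\langle r_k\rangle-N\,\frac{c-1}{c+1}
\;\le\;\frac{c}{c+1}.
\label{bracket}
\end{equation}
Thus $N(c-1)/(c+1)$ is the expected occupancy to within one page. For
$k=N$ we have $c\to e^2$, and dividing by $N$ gives
$\alpha_A=(e^2-1)/(e^2+1)$.

There remains Strategy B. Put $q=1-1/N'$. After $k\ge1$ balls, let $I_i$
be the indicator that bin $i$ of the first bank is empty, and let
$z=\sum_iI_i$. The first bank has kept $N'-z$ balls and passed on the
other $k-N'+z$. Their choices in the second bank are independent of the
first bank, so a given bin of the second bank is empty with probability
$q^{k-N'}\langle q^z\rangle$. The expected occupied fraction of the cache
is therefore
\begin{equation}
x_B(k)=1-\tfrac12\,q^k-\tfrac12\,q^{k-N'}\langle q^z\rangle.
\label{xB}
\end{equation}
Now $q^z=\prod_i(1-I_i/N')$, and any $j$ specified bins of the first bank
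are all empty with probability $(1-j/N')^k$. Expanding the product,
\begin{equation}
\langle q^z\rangle=\sum_{j=0}^{N'}\binom{N'}{j}
\Big(\frac{-1}{N'}\Big)^{j}\Big(1-\frac{j}{N'}\Big)^{k}.
\label{expand}
\end{equation}
For $k=2N'$ the $j$th term is at most $1/j!$ in absolute value and tends
to $(-e^{-2})^j/j!$. By dominated convergence
$\langle q^z\rangle\to\exp(-e^{-2})$, and Eq.~(\ref{xB}) gives
$\alpha_B=1-\frac12e^{-2}-\frac12e^{-1-e^{-2}}$. This completes the proof
of Eq.~(\ref{main}).

The choice of $f_\pm$ has a simple explanation. The fluid limit
$dx/dt=1-x^2$ of Ref.~\cite{MR} integrates to $(1+x)/(1-x)=e^{2t}$. Our
fractions are this ratio and its reciprocal, with the denominators
shifted by one so that the exponential law holds exactly in expectation.
After normalization they are product martingales of the kind familiar for
birth chains. What makes them sufficient is that both are convex while
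one increases and the other decreases, so that Jensen's inequality bounds
the mean from both sides.

We add three complements, none of which is needed for Eq.~(\ref{main}).
The first concerns exact results at finite size. For Strategy B,
Eqs.~(\ref{xB}) and (\ref{expand}) already give the mean; they reproduce
Eq.~(12) of Ref.~\cite{MR}, in which $S$ should read $1+S$ (and $m$
should read $l$ in the definition of $S$). For Strategy A, allow any
$N,k\ge1$. Summing over the numbers $i_j\ge0$ of balls discarded while
exactly $j$ bins are occupied gives the full distribution,
\begin{gather*}
\Pr[r_k=r]=\frac{T(k,r)}{N^{2k}}\prod_{j=0}^{r-1}(N^2-j^2),\\
T(k,r)=\sum_{i_1+\dots+i_r=k-r}1^{2i_1}2^{2i_2}\cdots r^{2i_r}.
\end{gather*}
The $T(k,r)$ do not depend on $N$. They are the central factorial
numbers, and Eq.~(\ref{moment}) can also be read as the classical
identity $y^{2k}=\sum_rT(k,r)\prod_{j<r}(y^2-j^2)$~\cite{Riordan} at
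$y=N\pm1$. For $N\ge2$ and $1\le r\le N$ we have
\[
\Big(1-\frac rN\Big)\prod_{j<r}(N^2-j^2)
=\Big(1+\frac r{N-1}\Big)\prod_{j<r}\big[(N-1)^2-j^2\big],
\]
as both sides equal $(N-r)(N-r+1)\cdots(N+r-1)$. Multiply by $T(k,r)$ and
sum over $r$. If $x_N$ is the expected occupied fraction for $k$ balls
and $N$ bins, the result is $N^{2k}(1-x_N)=(N-1)^{2k}(1+x_{N-1})$.
Iterating from $x_1=1$ gives Eq.~(9) of Ref.~\cite{MR},
\[
x_N=1+2\sum_{l=1}^{N-1}(-1)^{N-l}\Big(\frac lN\Big)^{2k}.
\]

Second, the convexity argument extends to Strategy A with any fixed
number $p\ge1$ of tries. Put $s_r=1-(r/N)^p$ and $\theta=s_{N-1}$. Then
$\theta=p/N+O(N^{-2})$, and convexity of $y^p$ gives
$0<s_r-s_{r+1}\le\theta\le s_r$ for $0\le r<N$. Define
\[
g_\pm(r)=\prod_{j=0}^{r-1}\Big(1\pm\frac{\theta}{s_j}\Big),
\qquad r=0,1,\dots,N,
\]
and interpolate linearly. The slope on $[r,r+1]$ is
$\pm\theta g_\pm(r)/s_r$, and for $r\le N-2$ the next slope is
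$(s_r\pm\theta)/s_{r+1}$ times this one. So $g_+$ is convex and
increasing, and $g_-$ is convex and decreasing. Each of the first $N$
balls multiplies $g_\pm$ on average by $1\pm\theta$, whence
\[
g_\pm(\langle r_N\rangle)\le(1\pm\theta)^N\longrightarrow e^{\pm p}.
\]
For fixed $x\in(0,1)$ we have
$\log(1\pm\theta/s_j)=\pm p/(Ns_j)+O(N^{-2})$ uniformly in $j\le xN$.
Summing, $g_\pm(xN)\to e^{\pm pF(x)}$, where $F(x)=\int_0^xdy/(1-y^p)$.
Hence, for large $N$, the upper sign gives $\langle r_N\rangle<xN$ if
$F(x)>1$, and the lower sign gives $\langle r_N\rangle>xN$ if $F(x)<1$.
The performance factor is therefore the unique root of $F(\alpha_p)=1$,
as found in Ref.~\cite{MR}.

Third, let Strategy B have banks of sizes $u$ and $v$, with $u+v=N$ and
$v/u\to\gamma\in(0,\infty)$. The argument for Eqs.~(\ref{xB}) and
(\ref{expand}) shows that after $N$ balls a bin of the second bank is
empty with probability
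\[
\Big(1-\frac1v\Big)^{v}\sum_{j=0}^{u}\binom uj
\Big(\frac{-1}{v}\Big)^j\Big(1-\frac ju\Big)^{N}.
\]
The $j$th term of the sum is at most $(u/v)^j/j!$ in absolute value, so
we may again pass to the limit termwise, and
\[
\alpha_B(\gamma)=1-\frac{e^{-(1+\gamma)}
+\gamma\exp\big(-1-e^{-(1+\gamma)}/\gamma\big)}{1+\gamma}.
\]
This is Eq.~(18) of Ref.~\cite{MR} with a misplaced bracket corrected.

To sum up, under independent uniform accesses all four performance
factors follow from exact expectations of a few lines each, and the only
one that needs more than the classical occupancy argument rests on
Eq.~(\ref{key}). We have not revisited the remarks of Ref.~\cite{MR} on
large numbers of tries or banks. Like that work, we have measured only
how full the cache becomes; lookup time, hardware cost and the correlated
accesses of real programs lie outside the model.

\end{document}
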